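\documentclass[english]{article}
\usepackage[a4paper,lmargin=70pt,rmargin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Privacy of Noiseless Gradient Descent \\ from Feynman Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks are trained from random initial weights, and it has been an open question whether this randomness alone can protect the training data.
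We answer the question for wide networks.
Using the diagrammatic rules of Dyer and Gur-Ari, we compute the probability density of the entire trained weight vector, with a total variation error that is polynomially small in the width.
For smooth activations it follows that gradient descent, with no added noise and no clipping, is differentially private, with $\epsilon$ inversely proportional to the batch size.
The density also gives the optimal membership inference attack.
For smooth non-polynomial activations, it shows that the weights reveal strictly more than any fixed set of outputs.
For ReLU there is no privacy: three outputs identify a training point with probability tending to one.
\end{abstract}

\tableofcontents

\section{Introduction}

Releasing a trained network can disclose which examples it was trained on \cite{shokri}.
The standard remedy is to clip the gradients and add noise at every step, which yields differential privacy \cite{dwork,abadi}.
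Ordinary training is already random, however, because it starts from Gaussian weights.
Hyland and Tople \cite{hyland} asked whether the randomness inherent in training can provide privacy, and experiments show that hiding the initialization weakens attacks \cite{jagielski,balle}.
The standard guarantees do not account for this effect, and become vacuous when the added noise is removed.

Let $\cP$ and $\cP'$ be the distributions of the final weights for two data sets.
How well an attacker can tell them apart is measured by the \emph{privacy profile}
\begin{align}
  \delta_n(\epsilon) := \sup_E \left[ \cP(E) - e^{\epsilon}\, \cP'(E) \right] \,, \qquad \epsilon \ge 0 \,, \label{eq:profile}
\end{align}
where $n$ is the width and $E$ ranges over measurable sets of weights.
Training is $(\epsilon,\delta)$-differentially private if $\delta_n(\epsilon)\le\delta$ whenever the data sets differ in one example.
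A related question is whether the supremum can be reached from the outputs of the network alone, or whether access to the weights helps.
Different models of the trained distribution have led to opposite answers \cite{sablayrolles,suri}.

Both questions concern the density of $\cP$, in a space whose dimension grows with $n$.
This density contains the Jacobian determinant of gradient descent, and hence the traces of all powers of the Hessian.
Dyer and Gur-Ari \cite{dga} showed how to estimate such traces, by treating contracted derivatives as forced edges in a Feynman diagram.
They found that the moments of the Hessian agree in expectation with those of the Neural Tangent Kernel (NTK), apart from one exceptional diagram in the second moment.
We use their method to evaluate the determinant.
The exceptional diagram turns out to enter the privacy loss at leading order.

\paragraph{Our contribution.}
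\begin{enumerate}
\item We derive a closed formula for the density of the trained weights, for any depth and any smooth activation (Theorem~\ref{thm:density}).
  It depends on the weights through only two numbers per example.
\item We prove that noiseless gradient descent is differentially private, with an explicit $\epsilon$, once the width is polynomial in $1/\delta$ and the size of the data set (Theorem~\ref{thm:dp}).
  We also find the exact large width privacy profile and an attack that attains it (Lemma~\ref{lem:profile}).
  We know of no earlier privacy guarantee for a deep network that rests on the initialization alone.
\item We show that the outputs are as informative as the weights for linear networks, and strictly less informative for smooth non-polynomial activations (Theorem~\ref{thm:box}).
  For ReLU networks we show that privacy fails completely (Theorem~\ref{thm:relu}).
\end{enumerate}

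\paragraph{Limitations of our approach.}
The questions above were raised for practical networks.
We settle them for wide fully-connected networks with scalar output in the NTK parameterization, and the width we require is far beyond practical sizes.
The loss must have bounded derivatives, which allows the logistic loss but not the squared loss.
Our bound on $\epsilon$ grows exponentially with training time, so it is a guarantee for early stopping.
The initialization must remain secret, and arithmetic is taken to be exact.
We report no experiments.

\paragraph{Related work.}
The closest guarantee is that of Ye et al.\ \cite{ye}, who bound the KL privacy loss of wide networks trained by Langevin diffusion.
Like the last-iterate bounds for convex losses \cite{feldman,altschuler}, it relies on injected noise.
Sablayrolles et al.\ \cite{sablayrolles} assume that the weights follow a Gibbs distribution, and conclude that the loss suffices for membership inference.
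Suri et al.\ \cite{suri} approximate the stationary distribution of SGD near a minimum, and conclude that it does not.
Here the distribution is derived from the algorithm.
Provable attacks are known when the initialization is given \cite{loo}, and for shallow ReLU networks at stationary points of the margin problem \cite{smorodinsky}.

The general bound of \cite{dga} was stated as a conjecture, and was proved for polynomial activations in \cite{aitken}.
We need only its leading order, which we prove directly.
The form of our density is that of Ramer's formula for non-linear transformations of a Gaussian measure \cite{ramer}.
\\

Section~\ref{sec:main} states the formula for the density, and Section~\ref{sec:app} draws the consequences for privacy.
Section~\ref{sec:feynman} explains the diagrams behind the formula.
After a short Discussion, the Appendices supply the remaining proofs.

\section{Asymptotics of the trained weights}\label{sec:main}

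\subsection{Notation}

We consider a network with $d\ge1$ hidden layers of width $n$,
\begin{align}
  z^1 = Ux \,,\quad h^l = \sigma(z^l) \,,\quad z^{l+1} = n^{-1/2} W^l h^l \,,\quad f(x) = n^{-1/2} V^T h^d \,.
\end{align}
Inputs are unit vectors in $\bR^D$, with $D\ge2$.
The vector $\theta$ collects the entries of $U,W^1,\dots,W^{d-1},V$, and its initial distribution $\cP_0$ is standard Gaussian.
The symbol $\nabla$ denotes derivatives in $\theta$.
We call $\sigma$ \emph{smooth} if it is non-constant and infinitely differentiable, and each derivative of positive order is bounded.
Examples are the identity, tanh, softplus and GELU.
Except where ReLU is named, $\sigma$ is smooth.

\begin{definition}
  The \emph{divergence} of the network at the input $x$ is
  \begin{align}
    g(x) := \theta\cdot\nabla f(x) - \Tr \nabla^2 f(x) \,.
  \end{align}
\end{definition}
Anyone who holds the weights can compute $g(x)$ by automatic differentiation.

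For $s\in[0,1]$ define kernels by
\begin{align}
  k^1_s(x,x') = s\, x\cdot x' \,,\qquad k^{l+1}_s(x,x') = s\, \E[\sigma(Z)\sigma(Z')] \,, \label{eq:recursion}
\end{align}
where $(Z,Z')$ is a centered Gaussian pair with both variances equal to $k_1^l(x,x)$ and with covariance $k^l_s(x,x')$.
Evaluating at $s=1$, set
\begin{align}
  K := k_s^{d+1} \,,\qquad \Theta := \partial_s k_s^{d+1} \,,\qquad \Xi := \partial_s^2 k_s^{d+1} \,,\qquad \Lambda := \Theta+\Xi \,.
\end{align}
Here $K$ is the usual Gaussian process kernel \cite{lee18,matthews} and $\Theta$ is the NTK \cite{ntk}.
The diagonal values $\Theta_*:=\Theta(x,x)$ and $\Lambda_*:=\Lambda(x,x)$ depend only on $\sigma$ and $d$.

\begin{definition}
  Let $(x_a,y_a)$, $a=1,\dots,m$, be examples.
  A \emph{schedule} is an array $w_{ta}\ge0$, $t=0,\dots,T-1$, with $\sum_a w_{ta}\le1$ for every $t$.
  It defines the training run
  \begin{align}
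    \theta_0\sim\cP_0 \,,\qquad \theta_{t+1} = \theta_t - \eta\nabla L_t(\theta_t) \,,\qquad L_t = \sum_a w_{ta}\,\ell(f(x_a),y_a) \,.
  \end{align}
  We write $\cP$ for the distribution of $\theta_T$, and $\tau:=\eta T$ for the training time.
\end{definition}
A mini-batch of size $B$ corresponds to $w_{ta}\in\{0,1/B\}$.
Two data sets are described by two schedules on their union.
We assume that $\ell$ is three times continuously differentiable in its first argument, and that
\begin{align}
  |\ell'|,\ |\ell''|,\ |\ell'''| \le 1 \,,\qquad \eta\,\Theta_* \le \tfrac12 \,.
\end{align}
We abbreviate $f_a=f(x_a)$, $g_a=g(x_a)$ and $S=(f,g)\in\bR^{2m}$, and regard the kernels as $m\times m$ matrices.
Constants $C$ may change from line to line.
They depend on $\sigma,d,\eta,T$, but not on $n,m,D$, the examples or the schedule.

\subsection{The density at large width}

We first describe the network at initialization.
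\begin{thm}\label{thm:kernels}
  Under $\cP_0$, and uniformly in the inputs, each of
  \begin{align}
    \nabla f_a\cdot\nabla f_b - \Theta_{ab} \,,\qquad
    \Tr(\nabla^2 f_a \nabla^2 f_b) - \Xi_{ab} \,,\qquad
    \nabla g_a\cdot\nabla f_b - \Lambda_{ab} \label{eq:three}
  \end{align}
  has mean square $\cO(n^{-1})$, and $\E|\nabla g_a|^2=\cO(1)$.
  Every joint moment of the entries of $S$ is within $\cO(n^{-1})$ of the same moment of
  \begin{align}
    \nu := \cN(0,\Sigma) \,,\qquad \Sigma := \begin{pmatrix} K & \Theta \\ \Theta & \Lambda \end{pmatrix} \,.
  \end{align}
\end{thm}
The proof is in Section~\ref{sec:feynman}.
In particular the kernels are positive semi-definite, so $|\Theta_{ab}|\le\Theta_*$ and $|\Lambda_{ab}|\le\Lambda_*$.

Next we describe training at infinite width.
For $f\in\bR^m$ put
\begin{align}
  p_t(f)_a := -\eta\, w_{ta}\,\ell'(f_a,y_a) \,,\qquad A_t(f) := \diag\big(\eta\, w_{ta}\,\ell''(f_a,y_a)\big) \,.
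\end{align}
The outputs evolve by $f^{(t+1)} = f^{(t)} + \Theta p_t(f^{(t)})$ \cite{ntk,lee19}.
The map $f\mapsto\Theta p_t(f)$ is a $\frac12$-contraction in the maximum norm, so each step is a diffeomorphism with a 2-Lipschitz inverse.
Given final outputs $f=f^{(T)}$, we can therefore run the recursion backwards and define
\begin{align}
  \alpha(f) &:= \sum_{t<T} p_t(f^{(t)}) \,, \\
  \rho(f,g) &:= \exp\Big( \alpha(f)\cdot g - \tfrac12\, \alpha(f)^T\Lambda\,\alpha(f) \Big)
  \prod_{t<T} \det\big(I-\Theta A_t(f^{(t)})\big)^{-1} \,. \label{eq:rho}
\end{align}
Note that $\|\alpha\|_1\le\tau$.
Throughout, $r:=(\log n)^{2/3}$ is a cutoff, chosen so that $e^{Cr}=n^{o(1)}$.

\begin{thm}\label{thm:density}
  The function $\rho$ is a probability density with respect to $\nu$.
  In total variation norm,
  \begin{align}
    \Big\| \cP(d\theta) - \one_{\|g(\theta)\|_\infty\le r}\; \rho\big(f(\theta),g(\theta)\big)\, \cP_0(d\theta) \Big\| \le C\, m\, n^{-1/5} \,.
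  \end{align}
\end{thm}

The proof is in Appendix~\ref{app:gd}, and the idea is the following.
One step sends $\theta$ to $\theta'=\theta+\sum_a p_a\nabla f_a$, and changes the logarithm of the density relative to $\cP_0$ by
\begin{align}
  \tfrac12\big(|\theta'|^2-|\theta|^2\big) - \log\det\big(I-\eta\nabla^2L\big) \,.
\end{align}
The matrix $-\eta\nabla^2L$ is the sum of a part of rank at most $m$, which produces the determinant in \eqref{eq:rho}, and of $\cB=\sum_a p_a\nabla^2 f_a$.
The trace $\Tr\cB^k$ is a cycle with $k$ vertices, and only $k=1,2$ survive at large width.
The first trace turns $\theta\cdot\nabla f$ into $g$.
The second is the exceptional diagram of \cite{dga}, and it turns $\Theta$ into $\Lambda$.

This also explains why linearizing the network is not enough.
The features $\nabla f_a$ depend on the secret initialization.
Treating them as fixed vectors would lose both traces.

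\section{Applications to privacy}\label{sec:app}

Consider two schedules on the same examples, and mark the objects of the second with a prime.
Theorem~\ref{thm:density} reduces their comparison to an integral in $2m$ dimensions.

\begin{lemma}\label{lem:profile}
  Let $\delta_\infty(\epsilon):=\int(\rho-e^\epsilon\rho')_+\,d\nu$. Then
  \begin{align}
    |\delta_n(\epsilon)-\delta_\infty(\epsilon)| \le C e^{\epsilon} m\, n^{-1/5} \,.
  \end{align}
  The event $\{\rho(S)>e^\epsilon\rho'(S)\}$ attains the supremum in \eqref{eq:profile} up to an error of the same size.
\end{lemma}
See Appendix~\ref{app:gd} for the proof.
The optimal attacker thus needs one output and one divergence for each candidate example.
Bounding the ratio $\rho/\rho'$ gives our main application.

\begin{thm}\label{thm:dp}
  Train on $M$ examples with batches of size $B\le M$, chosen independently of the data and of the initialization.
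  For $\delta\in(0,1)$ let
  \begin{align}
    \epsilon = \frac{2\tau\, e^{2\Theta_*\tau}}{B}\left( \sqrt{2\Lambda_*\log(2/\delta)} + 2\Lambda_*\tau + 2\Theta_* \right) \,. \label{eq:eps}
  \end{align}
  Then releasing $\theta_T$ is $(\epsilon,\ \delta+Ce^{\epsilon}Mn^{-1/5})$-differentially private.
\end{thm}
\begin{proof}
  It suffices to treat each fixed choice of batches.
  Two data sets that differ in one example give schedules on $m=M+1$ examples with $\sum_a|w_{ta}-w'_{ta}|\le2/B$.
  Run both recursions backwards from the same $f$, and let $\kappa_t=\|f^{(t)}-f'^{(t)}\|_\infty$.
  Along the two trajectories, the $a$-th entries of $p_t$ and $p'_t$ differ by at most
  $\eta(w_{ta}\kappa_t+|w_{ta}-w'_{ta}|)$, and so do the $a$-th diagonal entries of $A_t$ and $A'_t$.
  Hence $\kappa_T=0$ and $\kappa_t\le\kappa_{t+1}+\eta\Theta_*(\kappa_t+2/B)$.
  Since $(1-\eta\Theta_*)^{-T}\le e^{2\Theta_*\tau}$, we get $\kappa_t\le\kappa:=2(e^{2\Theta_*\tau}-1)/B$.

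  Define the deterministic numbers $c_a=\eta\sum_t(w_{ta}\kappa+|w_{ta}-w'_{ta}|)$.
  Then
  \begin{align}
    |\alpha_a-\alpha'_a|\le c_a \,,\qquad c:=\sum_a c_a\le 2\tau e^{2\Theta_*\tau}/B \,.
  \end{align}
  The derivative of $\log\det(I-\Theta A)$ in $A_{aa}$ is $-[(I-\Theta A)^{-1}\Theta]_{aa}$, which is at most $2\Theta_*$ in absolute value.
  Comparing the three terms of $\log\rho$ with those of $\log\rho'$ gives
  \begin{align}
    |\log\rho-\log\rho'| \le \sum_a c_a\big(|g_a|+\Lambda_*\tau+2\Theta_*\big) \,.
  \end{align}
  Under $\rho\nu$ we have $g=g^{(0)}+\Lambda\alpha$ with $g^{(0)}\sim\cN(0,\Lambda)$, by Lemma~\ref{lem:limit} in Appendix~\ref{app:gd}.
  Thus $|g_a|\le|g^{(0)}_a|+\Lambda_*\tau$.
  By Jensen's inequality, the average $X=\sum_a (c_a/c)|g_a^{(0)}|$ satisfies $\E e^{uX}\le2e^{u^2\Lambda_*/2}$ for $u\ge0$.
  It therefore exceeds $\sqrt{2\Lambda_*\log(2/\delta)}$ with probability at most $\delta$.
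  We conclude that $\delta_\infty(\epsilon)\le(\rho\nu)(\rho>e^\epsilon\rho')\le\delta$, and Lemma~\ref{lem:profile} completes the proof.
\end{proof}

For full-batch training over a fixed time, $\epsilon=\cO(\sqrt{\log(2/\delta)}/M)$.
This is the rate of the Gaussian mechanism applied to an average, with noise of fixed size.
When $\epsilon\le1$, a width of $C(M/\delta)^5$ gives $(\epsilon,2\delta)$-privacy.
The bound \eqref{eq:eps} still tends to zero if $\tau$ grows as a small multiple of $\log B$.

\subsection{Weights and outputs}

We now ask whether the attacker needs the divergence.
Fix the examples and the two schedules.
Let $\cX$ be a finite set of pairwise non-parallel unit vectors that contains $x_1,\dots,x_m$, taken to be distinct.
Define $\delta_n^{\cX}(\epsilon)$ as in \eqref{eq:profile}, allowing only events determined by the exact outputs $(f(x))_{x\in\cX}$.
The set $\cX$ is chosen in advance and does not depend on $n$.

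\begin{thm}\label{thm:box}
  Let $\epsilon\ge0$.
  \begin{enumerate}
  \item If $\sigma$ is the identity, then $\lim_n\delta_n^{\cX}(\epsilon)=\delta_\infty(\epsilon)$.
  \item Suppose that $\sigma$ is smooth and not a polynomial, and that $\rho\ne\rho'$.
    Then there is a number $\delta_{\rm out}(\epsilon)$, independent of $\cX$, such that
    $\lim_n\delta_n^{\cX}(\epsilon)\le\delta_{\rm out}(\epsilon)<\delta_\infty(\epsilon)$.
  \end{enumerate}
\end{thm}
Case (1) follows from Lemma~\ref{lem:profile}, because a linear network has $g=(d+1)f$.
For case (2), we show in Appendix~\ref{app:box} that $g$ remains random even when the limiting function $f$ is known on the whole sphere.

Depth can make the difference large.
Suppose that $\E\sigma(Z)^2=\E\sigma'(Z)^2=1$ and $v:=\E\sigma''(Z)^2>0$ for $Z\sim\cN(0,1)$, as holds for a suitable $\sigma(z)=a+b\sin z$.
Differentiating \eqref{eq:recursion} gives
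\begin{align}
  K(x,x)=1 \,,\qquad \Theta_*=d+1 \,,\qquad \Lambda_*=(d+1)^2+\frac{v}{6}\,d(d+1)(2d+1) \,.
\end{align}
Compare one step on a single example, with loss $\ell=-f$, against no training.
At infinite width the attacker must distinguish $\cN(0,1)$ from $\cN(\mu,1)$.
Given the weights, $\mu=\eta\sqrt{\Lambda_*}$.
Given only the loss on the example, $\mu=\eta(d+1)$.
If $\eta=d^{-5/4}$, then as $d$ grows the first attack becomes perfect and the second becomes useless.

\subsection{ReLU networks}

For ReLU the kernel $\Xi$ formally contains the square of a delta function, so $\Lambda_*=\infty$.
The next result shows that this divergence reflects a real loss of privacy.

\begin{thm}\label{thm:relu}
  Let $\sigma(z)=\max(z,0)$, let $\ell(f,y)=\log(1+e^{-yf})$ with $y=\pm1$, and let $\eta>0$ be arbitrary.
  Fix examples such that $x_1$ is not parallel to any other input.
  Suppose that $w_{t1}>0$ for some $t$, while $w'_{t1}=0$ for all $t$.
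  Then there are tests, each using three outputs of the trained network, whose error probabilities under $\cP$ and $\cP'$ tend to zero as $n\to\infty$.
  In particular, $\delta_n(\epsilon)\to1$ for every $\epsilon$.
\end{thm}
The ReLU tangent kernel has a cusp at coincident inputs \cite{bietti}.
Training leaves a copy of this cusp at each example, and the initial function is too regular to hide it.
The proof is in Appendix~\ref{app:relu}.
Curvature in the input has been used empirically for membership inference in \cite{ravikumar}.
Table~\ref{tab:summary} collects the three cases.

\begin{table}[ht!]
  \centering
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{c|c|c}
    Activation & Privacy at large width & An optimal attack uses \\
    \hline
    linear & $\epsilon=\cO(1/B)$ & outputs on the examples \\
    smooth, non-polynomial & $\epsilon=\cO(1/B)$ & outputs and divergences on the examples \\
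    ReLU & none & three outputs near the candidate
  \end{tabular}
  \caption{Privacy of noiseless gradient descent at fixed training time and fixed $\delta$.}
  \label{tab:summary}
\end{table}

\section{Feynman diagrams for outputs and divergences}\label{sec:feynman}

The observation of \cite{dga} is that a summed pair of derivatives produces the same Kronecker delta as a Gaussian covariance.
It can therefore be drawn as an edge that every diagram must contain.
We need this rule for two kinds of vertices, $f$ and $g$, and only at leading order.

\begin{definition}
  Let each of $O_1,\dots,O_k$ be an output $f(x)$ or a divergence $g(x)$, and let $\Gamma$ be a multigraph without loops on $\{1,\dots,k\}$.
  Place a parameter index on each edge, differentiate $O_v$ with respect to the indices on its edges, multiply the results and sum over all indices.
  Call the outcome $O_\Gamma$.

  A \emph{leading diagram} of $\Gamma$ is a partition of the vertices into pairs, such that the two ends of every edge form a pair.
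  Its value is the product over its pairs $\{v,w\}$ of $\lim_n\E\langle\nabla^jO_v,\nabla^jO_w\rangle$, where $j$ is the number of edges between $v$ and $w$.
\end{definition}

\begin{thm}\label{thm:rules}
  These limits exist, and $\E\, O_\Gamma$ equals the sum of the values of the leading diagrams of $\Gamma$, up to an error $\cO(n^{-1})$.
  The values are bounded, and the error is controlled, uniformly in the inputs.
\end{thm}
The proof is in Appendix~\ref{app:rules}.
As an example, $\Tr(\nabla^2f)^k$ is a cycle of length $k$.
For $k\ge3$ it has no leading diagram, while for $k=2$ it has one.
The remaining trace $\Tr\nabla^2f$ is a loop at a single vertex, and we have absorbed it into $g$.

\begin{proof}[Proof (Theorem~\ref{thm:kernels}).]
  If $\Gamma$ has no edges then every pairing is leading, so the moments of $S$ are Gaussian up to $\cO(n^{-1})$.
  Each contraction in \eqref{eq:three}, as well as $|\nabla g_a|^2$, consists of two vertices joined by one or two edges.
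  Its square consists of two disjoint copies of this graph, and has exactly one leading diagram.
  Hence each contraction differs from the limit of its mean by $\cO(n^{-1})$ in mean square.

  It remains to identify the limits.
  Gaussian integration by parts gives $\E[g_b\,\varphi]=\E[\nabla f_b\cdot\nabla\varphi]$ for smooth $\varphi$ with polynomially bounded derivatives.
  Also $\partial_\mu g=\partial_\mu f+(\theta\cdot\nabla-\Tr\nabla^2)\partial_\mu f$.
  Therefore
  \begin{align}
    \E[f_ag_b] &= \E[\nabla f_a\cdot\nabla f_b] \,, \\
    \E[g_ag_b] &= \E[\nabla g_a\cdot\nabla f_b] = \E[\nabla f_a\cdot\nabla f_b]+\E\Tr(\nabla^2f_a\nabla^2f_b) \,.
  \end{align}
  Let $\xi$ be an independent copy of $\theta$, put $\theta^{[s]}=s\theta+\sqrt{1-s^2}\,\xi$, and let $\hat k_n(s)=\E[f_a(\theta)f_b(\theta^{[s]})]$.
  Repeated integration by parts gives
  \begin{align}
    \partial_s^j \hat k_n(s)=\E\big\langle\nabla^jf_a(\theta),\nabla^jf_b(\theta^{[s]})\big\rangle \,.
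  \end{align}
  By Cauchy--Schwarz and Theorem~\ref{thm:rules}, these derivatives are bounded on $[0,1]$ for $j\le3$, uniformly in $n$.
  Lemma~\ref{lem:jets} below shows that $\hat k_n(s)\to k_s^{d+1}(x_a,x_b)$ for each $s$.
  By the Arzel\`a--Ascoli theorem the first two derivatives converge as well.
  Setting $s=1$ identifies the limits as $K$, $\Theta$ and $\Xi$.
\end{proof}

\section{Discussion}

Large width theory usually describes the function that a network computes.
Theorem~\ref{thm:density} describes the distribution of the weights themselves.
For smooth activations, training multiplies the initial Gaussian by a factor that depends on two statistics per example, and one example has little effect on this factor.
For ReLU, the trained distributions for neighboring data sets become mutually singular.
The distinction cannot be seen in the training curves, which follow kernel dynamics in both cases.

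The density has uses beyond privacy.
Below the cutoff it is at most $n^{o(1)}$, so an event of probability $n^{-c}$ at initialization has probability at most $n^{-c+o(1)}+Cmn^{-1/5}$ after training.
Statements about random networks thus carry over to trained ones.

We have not optimized the exponent $1/5$, and the smallest width at which Theorem~\ref{thm:dp} holds is unknown.
Our argument also does not address feature learning parameterizations, where the weights travel a distance that grows with the width.

\appendix

\section{Feynman rules for deep networks}\label{app:rules}

We realize each forced edge as an actual Gaussian contraction, by differentiating along an independent Gaussian direction.
The resulting derivatives are handled by the standard layer-by-layer argument \cite{lee18,hanin}.

\begin{lemma}\label{lem:jets}
  Let $\xi_0=\theta,\xi_1,\dots,\xi_j$ be independent draws from $\cP_0$, and set $F(x,u)=f(x;\sum_i u_i\xi_i)$.
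  Let $Z$ be a finite list of partial derivatives of $F$ in $u$, of order zero or more, at given points $u$ and unit inputs $x$.
  There is a centered Gaussian vector $Z_\infty$ such that $\E P(Z)=\E P(Z_\infty)+\cO(n^{-1})$ for every polynomial $P$, uniformly in the inputs.
  For unit vectors $u,u'$ with $u\cdot u'=s\in[0,1]$, the limiting covariance of $F(x,u)$ and $F(x',u')$ is $k_s^{d+1}(x,x')$.
\end{lemma}
\begin{proof}
  Enlarge the list to include all derivatives of lower order.
  Let $Z^l_i$ be the same list for the pre-activation $z^l_i$, and regard the output as a neuron in layer $d+1$.
  Given the first $l$ layers, the fields $z_i^{l+1}(x,u)$ are independent over $i$, centered and Gaussian, with covariance
  \begin{align}
    (u\cdot u')\; n^{-1}\, h^l(x,u)\cdot h^l(x',u') \,. \label{eq:cov}
  \end{align}
  Differentiating, the $Z_i^{l+1}$ are conditionally i.i.d.\ $\cN(0,Q_n^{l+1})$, where $Q_n^{l+1}=n^{-1}\sum_i\psi(Z_i^l)$.
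  Here $\psi$ is a fixed smooth matrix-valued function, and $\psi$ and each of its derivatives have polynomial growth.
  The first covariance $Q_n^1=Q^1$ is deterministic and bounded.

  Write $\bar\psi(Q)$ for the mean of $\psi$ under $\cN(0,Q)$, and set $Q^{l+1}=\bar\psi(Q^l)$.
  We claim that
  \begin{align}
    \|Q_n^l-Q^l\|_{L^p}=\cO(n^{-1/2}) \quad\text{for all } p<\infty \,,\qquad \E Q_n^l-Q^l=\cO(n^{-1}) \,. \label{eq:induct}
  \end{align}
  Along any segment of positive semi-definite matrices, Gaussian interpolation gives
  \begin{align}
    \frac{d}{ds}\bar\psi(Q+sH)=\frac12\sum_{i,i'}H_{ii'}\,\overline{\partial_i\partial_{i'}\psi}\,(Q+sH) \,.
  \end{align}
  Thus $\bar\psi$ has Taylor expansions of first and second order with polynomially bounded coefficients in the remainder.
  If \eqref{eq:induct} holds for $l$, then $\bar\psi(Q_n^l)-\bar\psi(Q^l)$ is $\cO(n^{-1/2})$ in every $L^p$ and has mean $\cO(n^{-1})$.
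  The difference $Q_n^{l+1}-\bar\psi(Q_n^l)$ is an average of $n$ conditionally independent centered terms with bounded moments.
  It has mean zero and is $\cO(n^{-1/2})$ in every $L^p$.
  This proves \eqref{eq:induct} for $l+1$.

  The same expansion in layer $d+1$, with $P$ in place of $\psi$, gives the first assertion.
  The second follows because the limit of \eqref{eq:cov} is the recursion \eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:rules}).]
  Assign an independent direction $\xi_e$ to each edge and $\xi_v$ to each vertex.
  For a vertex $v$ with edges $e_1,\dots,e_j$, define at $u=(1,0,\dots,0)$
  \begin{align}
    Y_v=\begin{cases}
      \partial_{e_1}\cdots\partial_{e_j}F(x,u) & \text{if } O_v=f(x) \,, \\
      (j+\partial_0-\partial_v^2)\,\partial_{e_1}\cdots\partial_{e_j}F(x,u) & \text{if } O_v=g(x) \,.
    \end{cases}
  \end{align}
  The average of $Y_v$ over $\xi_v$ is $\nabla^jO_v[\xi_{e_1},\dots,\xi_{e_j}]$.
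  Averaging over $\xi_e$ then contracts the two derivatives on the edge $e$, so $\E\,O_\Gamma=\E\prod_vY_v$.
  By Lemma~\ref{lem:jets} and Isserlis' theorem, this is the sum over all pairings of $\prod_{\{v,w\}}\lim_n\E[Y_vY_w]$, up to $\cO(n^{-1})$.

  If some edge meets exactly one of $v,w$, then $Y_vY_w$ is odd in the corresponding direction and has mean zero.
  Only leading diagrams remain.
  For each of their pairs, $\E[Y_vY_w]=\E\langle\nabla^jO_v,\nabla^jO_w\rangle$.
\end{proof}

\section{Gradient descent}\label{app:gd}

Here we prove Theorem~\ref{thm:density} and Lemma~\ref{lem:profile}.
We may assume that $n$ exceeds a large constant.

\subsection{The Hessian near initialization}

The following estimate is essentially due to Liu, Zhu and Belkin \cite{liu}.
We include a short proof.

\begin{lemma}\label{lem:hessian}
  Fix $R$ and a unit input $x$.
  With probability $1-\cO(n^{-1})$ over $\theta\sim\cP_0$, every $\theta'$ with $|\theta'-\theta|\le R$ satisfies $\|\nabla^2f(x;\theta')\|_{\rm op}\le C_R\,n^{-1/2}\log n$.
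\end{lemma}
\begin{proof}
  Constants in this proof may depend on $R$.
  Put $D^l=\diag\sigma'(z^l)$, $\beta^d=V$ and $\beta^l=n^{-1/2}(W^l)^TD^{l+1}\beta^{l+1}$. Then
  \begin{align}
    \nabla_Uf=n^{-1/2}D^1\beta^1x^T \,,\qquad \nabla_{W^l}f=n^{-1}D^{l+1}\beta^{l+1}(h^l)^T \,,\qquad \nabla_Vf=n^{-1/2}h^d \,. \label{eq:blocks}
  \end{align}
  Except with exponentially small probability, $|Ux|$, $|V|$ and all $\|W^l\|_{\rm op}$ are at most $3\sqrt n$ at $\theta$.
  These quantities, together with $|h^l|$ and $|\beta^l|$, are then at most $C\sqrt n$ throughout the ball.
  Given $U$ and $W^l$ that satisfy these bounds, each $\beta^l_i(\theta)$ is a centered Gaussian of variance at most $C$.
  So $\max_l\|\beta^l(\theta)\|_\infty\le\log n$ with probability $1-\cO(n^{-1})$.

  Let a dot denote the derivative along any unit vector in parameter space, at any point of the ball.
  From $\dot z^{l+1}=n^{-1/2}(\dot W^lh^l+W^l\dot h^l)$ we get $|\dot z^l|,|\dot h^l|\le C$.
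  Now descend from $|\dot\beta^d|\le1$.
  If $|\dot\beta^l|\le C\log n$ on the ball, then integrating along a radius gives $\|\beta^l\|_\infty\le C\log n$ there.
  The derivative of $D^l\beta^l$ consequently has norm at most
  \begin{align}
    C|\dot z^l|\,\|\beta^l\|_\infty+C|\dot\beta^l|\le C\log n \,,
  \end{align}
  and so $|\dot\beta^{l-1}|\le C\log n$.
  Differentiating \eqref{eq:blocks} with these bounds proves the lemma.
\end{proof}

\subsection{Infinite width}

Define the map $\Psi_t$ on $\bR^{2m}$ and the function $\gamma_t$ by
\begin{align}
  \Psi_t(f,g) &= \big(f+\Theta p_t(f),\ g+\Lambda p_t(f)\big) \,, \\
  \gamma_t(f,g) &= p_t(f)\cdot g+\tfrac12\,p_t(f)^T\Lambda\, p_t(f)-\log\det\big(I-\Theta A_t(f)\big) \,.
\end{align}

\begin{lemma}\label{lem:limit}
  Let $S^{(t+1)}=\Psi_t(S^{(t)})$.
  Then $\log\rho(S^{(T)})=\sum_{t<T}\gamma_t(S^{(t)})$.
  If $S^{(0)}\sim\nu$, then $S^{(T)}\sim\rho\nu$.
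\end{lemma}
\begin{proof}
  We have $g^{(t)}=g^{(0)}+\Lambda\sum_{t'<t}p_{t'}$.
  Hence
  \begin{align}
    \sum_t\big(p_t\cdot g^{(t)}+\tfrac12p_t^T\Lambda p_t\big)
    =\alpha\cdot g^{(0)}+\tfrac12\alpha^T\Lambda\alpha
    =\alpha\cdot g^{(T)}-\tfrac12\alpha^T\Lambda\alpha \,,
  \end{align}
  which is the first assertion.

  For the second, write $(f,g)=(G_1\omega,G_2\omega)$ with $\omega$ standard Gaussian in $\bR^{2m}$, so that $G_1G_2^T=\Theta$ and $G_2G_2^T=\Lambda$.
  The map $\omega\mapsto\omega'=\omega+G_2^Tp_t(G_1\omega)$ induces $\Psi_t$.
  It is a diffeomorphism, because $G_1\omega$ is recovered from $G_1\omega'$ by the backward step.
  Its Jacobian determinant is $\det(I-G_2^TA_tG_1)=\det(I-\Theta A_t)$, and $\frac12(|\omega'|^2-|\omega|^2)=p_t\cdot g+\frac12p_t^T\Lambda p_t$.
  Each step therefore multiplies the density relative to the standard Gaussian by $e^{\gamma_t}$.
\end{proof}

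We will need regularity bounds that do not depend on $m$.
Let $A$ be diagonal with $\sum_a|A_{aa}|\le\eta$, and let $Y$ satisfy $\eta\max|Y_{ab}|\le\frac23$.
Then $\det(I-YA)>0$, and $(I-YA)^{-1}$ has norm at most 3 on $\ell^\infty$.
Differentiating the determinant gives
\begin{align}
  |d\log\det(I-YA)| \le 3\eta\max_{a,b}|dY_{ab}|+3\max_{a,b}|Y_{ab}|\sum_a|dA_{aa}| \,. \label{eq:logdet}
\end{align}
Moreover, $p_t$ and the diagonal of $A_t$ are $\eta$-Lipschitz from $\ell^\infty$ to $\ell^1$, and the backward steps are 2-Lipschitz.
Thus, in the maximum norm,
\begin{align}
  \begin{aligned}
    &\Psi_t \text{ is $C$-Lipschitz,} \\
    &\gamma_t \text{ and } \log\rho \text{ are bounded by $Cr$ and $Cr$-Lipschitz on } \{\|g\|_\infty\le r+1\} \,.
  \end{aligned} \label{eq:lip}
\end{align}

\begin{lemma}\label{lem:couple}
  Under $\cP_0$, given all weights other than $V$, the vector $S$ has distribution $\cN(0,\Sigma_n)$, where each entry of $\Sigma_n-\Sigma$ has mean square $\cO(n^{-1})$.
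  We have $\cP_0(\|g\|_\infty>r/2)\le Cm/n$.
  For $\varphi=\rho$ or $\varphi=(\rho-e^\epsilon\rho')_+$,
  \begin{align}
    \Big|\E\big[\one_{\|g\|_\infty\le r}\,\varphi(S)\big]-\int\varphi\,d\nu\Big| \le e^{\epsilon+Cr}\, m\, n^{-1/4} \,, \label{eq:compare}
  \end{align}
  where one may take $\epsilon=0$ in the first case.
\end{lemma}
\begin{proof}
  Both $f$ and $g$ are linear in $V$, so $S$ is conditionally Gaussian.
  Hence $\E(v\cdot S)^2=\E[v^T\Sigma_nv]$ and $\E(v\cdot S)^4=3\,\E(v^T\Sigma_nv)^2$.
  Take $v$ to be a sum or difference of two coordinate vectors.
  Theorem~\ref{thm:kernels} gives $\E(v^T(\Sigma_n-\Sigma)v)^2=\cO(n^{-1})$, and the first claim follows by polarization.
  The conditional variance of $g_a$ exceeds $\Lambda_*+1$ with probability $\cO(n^{-1})$.
  Since $r^2/\log n\to\infty$, the Gaussian tail bound gives the second claim.

  Couple $S=\Sigma_n^{1/2}\omega$ with $S_\infty=\Sigma^{1/2}\omega$, where $\omega$ is an independent standard Gaussian.
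  The Powers--St{\o}rmer inequality \cite{powers} bounds the squared Frobenius norm of $\Sigma_n^{1/2}-\Sigma^{1/2}$ by the trace norm of $\Sigma_n-\Sigma$.
  The latter is at most the sum of the absolute values of the entries, so $\E|S-S_\infty|\le Cmn^{-1/4}$.

  Let $\chi=\min\{1,(r+1-\|g\|_\infty)_+\}$.
  By \eqref{eq:lip}, $\chi\varphi$ is bounded by $e^{Cr}$ and is $e^{\epsilon+Cr}$-Lipschitz.
  Replacing the indicator in \eqref{eq:compare} by $\chi$ costs at most $e^{Cr}m/n$.
  Replacing $S$ by $S_\infty$ then costs at most $e^{\epsilon+Cr}mn^{-1/4}$.
  Finally, since $0\le\varphi\le\rho$, removing $\chi$ costs at most $(\rho\nu)(\|g\|_\infty>r)$.
  By Lemma~\ref{lem:limit}, under $\rho\nu$ each $g_a$ is a Gaussian plus a bounded shift, so this probability is at most $Cm/n$.
\end{proof}

\subsection{A single step}

Let $R=2\eta\sqrt{\Theta_*+1}$.
Let $\Omega$ be the set of $\theta$ for which the conclusion of Lemma~\ref{lem:hessian} holds at every $x_a$, and
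\begin{align}
  \|g\|_\infty\le r/2 \,,\qquad |\nabla f_a\cdot\nabla f_b-\Theta_{ab}|\le n^{-1/4} \,,\qquad |\Tr(\nabla^2f_a\nabla^2f_b)-\Xi_{ab}|\le n^{-1/4}
\end{align}
for all $a,b$.
Theorem~\ref{thm:kernels}, Chebyshev's inequality and Lemmas~\ref{lem:hessian} and~\ref{lem:couple} give $\cP_0(\Omega^c)\le Cm^2n^{-1/2}$.

Fix $t$.
For $s\in[0,1]$ let $\cT_s\theta=\theta-s\eta\nabla L_t(\theta)$, and define
\begin{align}
  \hat\gamma_{t,s}(\theta)=\tfrac12\big(|\cT_s\theta|^2-|\theta|^2\big)-\log\det\nabla\cT_s(\theta) \,.
\end{align}

\begin{lemma}\label{lem:step}
  Each $\cT_s$ is injective on $\Omega$ and has positive Jacobian determinant there.
  For every measurable $\varphi\ge0$,
  \begin{align}
    \E\big[\one_\Omega(\theta)\,\varphi(\cT_s\theta)\big]\le e^{Cr}\,\E\,\varphi(\theta) \,. \label{eq:transfer}
  \end{align}
  There is a set $\Omega_t\subset\Omega$ with $\cP_0(\Omega_t^c)\le e^{Cr}m^2n^{-1/2}$ on which
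  \begin{align}
    |\hat\gamma_{t,1}(\theta)-\gamma_t(S(\theta))|\le Cn^{-1/4} \,,\qquad
    \|S(\cT_1\theta)-\Psi_t(S(\theta))\|_\infty\le Cn^{-1/4} \,. \label{eq:step}
  \end{align}
\end{lemma}
\begin{proof}
  Let $\theta\in\Omega$, and write $p=p_t(f(\theta))$ and $A=A_t(f(\theta))$.
  Then $\cT_s\theta=\theta+s\sum_ap_a\nabla f_a(\theta)$ lies within $R/2$ of $\theta$.

  \emph{Injectivity.}
  On the ball of radius $R$ about $\theta$, each $\nabla f_a$ varies by at most $Cn^{-1/2}\log n$.
  On this ball, therefore,
  \begin{align}
    \eta\|\nabla^2L_t\|_{\rm op}\le\eta\max_a\big(|\nabla f_a|^2+\|\nabla^2f_a\|_{\rm op}\big)\le\tfrac23 \,.
  \end{align}
  In particular the Jacobian determinant is positive.
  If $\theta'\in\Omega$ has the same image as $\theta$, then $\theta'$ lies in the ball.
  It follows that $|\theta-\theta'|\le\frac23|\theta-\theta'|$, so $\theta'=\theta$.

  \emph{The determinant.}
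  Let $J$ be the matrix with rows $\nabla f_a$, and let $\cB=\sum_ap_a\nabla^2f_a$.
  Then $\nabla\cT_s=I+s\cB-sJ^TAJ$, and
  \begin{align}
    \det\nabla\cT_s=\det(I+s\cB)\,\det(I_m-sYA) \,,\qquad Y=J(I+s\cB)^{-1}J^T \,.
  \end{align}
  Since $\|\cB\|_{\rm op}\le n^{-1/4}$, the entries of $Y-\Theta$ are $\cO(n^{-1/4})$.
  By \eqref{eq:logdet}, replacing $Y$ by $\Theta$ changes the logarithm by $\cO(n^{-1/4})$.
  For the other factor,
  \begin{align}
    \log\det(I+s\cB)=s\Tr\cB-\tfrac{s^2}{2}\Tr\cB^2+\cO\big(\|\cB\|_{\rm op}\Tr\cB^2\big) \,,
  \end{align}
  where $\Tr\cB^2=p^T\Xi p+\cO(n^{-1/4})$ is bounded.
  Finally,
  \begin{align}
    \tfrac12\big(|\cT_s\theta|^2-|\theta|^2\big)=s\sum_ap_a\,\theta\cdot\nabla f_a+\tfrac{s^2}{2}\,p^T\Theta p+\cO(n^{-1/4}) \,.
  \end{align}
  Combining these and using $\Lambda=\Theta+\Xi$, we find
  \begin{align}
    \hat\gamma_{t,s}=s\,p\cdot g+\tfrac{s^2}{2}\,p^T\Lambda p-\log\det(I-s\Theta A)+\cO(n^{-1/4}) \,.
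  \end{align}
  This gives the first half of \eqref{eq:step}, and shows that $\hat\gamma_{t,s}\le Cr$.
  By injectivity, the image of $\cP_0|_\Omega$ under $\cT_s$ has density $e^{\hat\gamma_{t,s}(\theta)}$ relative to $\cP_0$ at the point $\cT_s\theta$.
  This proves \eqref{eq:transfer}.

  \emph{The update of $S$.}
  Taylor's theorem gives $f_a(\cT_1\theta)=f_a(\theta)+(\Theta p)_a+\cO(n^{-1/4})$.
  For the divergence,
  \begin{align}
    g_a(\cT_1\theta)-g_a(\theta)-(\Lambda p)_a=\int_0^1\sum_bp_b\big[\nabla g_a(\cT_s\theta)\cdot\nabla f_b(\theta)-\Lambda_{ab}\big]\,ds \,. \label{eq:gstep}
  \end{align}
  The bracket is bounded in absolute value by $\varphi_{ab}(\cT_s\theta)$, where
  \begin{align}
    \varphi_{ab}=|\nabla g_a\cdot\nabla f_b-\Lambda_{ab}|+Cn^{-1/2}(\log n)\,|\nabla g_a| \,.
  \end{align}
  Theorem~\ref{thm:kernels} gives $\E\varphi_{ab}^2\le Cn^{-1}\log^2n$ at initialization, and \eqref{eq:transfer} carries this bound along the step.
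  Since $|p_b|\le\eta w_{tb}$, Minkowski's inequality shows that \eqref{eq:gstep} has mean square at most $e^{Cr}/n$ on $\Omega$.
  Let $\Omega_t$ be the subset of $\Omega$ on which it is at most $n^{-1/4}$ in absolute value for every $a$.
  Chebyshev's inequality gives the stated bound on $\cP_0(\Omega_t^c)$.
\end{proof}

\subsection{The full training run}

\begin{proof}[Proof (Theorem~\ref{thm:density}).]
  Lemma~\ref{lem:limit} shows that $\rho$ is a probability density.
  Put $\hat\rho=\one_{\|g\|_\infty\le r}\,\rho(S)$ and $\zeta=e^{Cr}mn^{-1/4}$, with $C$ sufficiently large.
  Then $\zeta=\cO(mn^{-1/5})$, and $\E\hat\rho\le1+\zeta$ by \eqref{eq:compare}.
  This already proves the theorem when $m>n^{1/5}$.
  We therefore assume $m\le n^{1/5}$, so that $\zeta\le1$.

  By \eqref{eq:transfer}, the preimage of a set $E$ under any one step has $\cP_0$-measure at most $\cP_0(\Omega^c)+e^{Cr}\cP_0(E)$.
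  Iterating this bound, the set
  \begin{align}
    \Omega^*=\{\theta_0 : \theta_t\in\Omega_t \text{ for all } t<T\}
  \end{align}
  has probability at least $1-e^{Cr}m^2n^{-1/2}\ge1-\zeta$.
  The map $\theta_0\mapsto\theta_T$ is injective on $\Omega^*$.
  The image of $\cP_0|_{\Omega^*}$ is thus a measure $q\,\cP_0\le\cP$ of mass at least $1-\zeta$, where
  \begin{align}
    \log q(\theta_T)=\sum_{t<T}\hat\gamma_{t,1}(\theta_t)
  \end{align}
  for $\theta_0\in\Omega^*$, and $q=0$ off the image.

  Start the limiting dynamics at $S^{(0)}=S(\theta_0)$.
  By \eqref{eq:step} and \eqref{eq:lip}, on $\Omega^*$ we have $\|S(\theta_t)-S^{(t)}\|_\infty\le Cn^{-1/4}$ for all $t\le T$.
  All the divergences involved are at most $r/2+C\le r$.
  Lemma~\ref{lem:limit} and \eqref{eq:lip} now give
  \begin{align}
    \log q(\theta_T)=\log\rho(S^{(T)})+\cO(rn^{-1/4})=\log\rho(S(\theta_T))+\cO(rn^{-1/4}) \,.
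  \end{align}
  Hence $q\le(1+\zeta)\hat\rho$ everywhere.
  The non-negative function $(1+\zeta)\hat\rho-q$ has integral at most $(1+\zeta)^2-(1-\zeta)\le4\zeta$.
  Also $\|\cP-q\,\cP_0\|\le\zeta$ and $\zeta\,\E\hat\rho\le2\zeta$.
  Altogether $\|\cP-\hat\rho\,\cP_0\|\le7\zeta$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:profile}).]
  The number $\delta_n(\epsilon)$ is the mass of the positive part of $\cP-e^\epsilon\cP'$.
  By Theorem~\ref{thm:density}, this signed measure is within $Ce^\epsilon mn^{-1/5}$ of
  $\one_{\|g\|_\infty\le r}\,(\rho-e^\epsilon\rho')(S)\,\cP_0$.
  The latter takes its largest value on the event $\{\rho(S)>e^\epsilon\rho'(S)\}$, and \eqref{eq:compare} compares this value with $\delta_\infty(\epsilon)$.
\end{proof}

\section{Weights and outputs}\label{app:box}

Here we prove case (2) of Theorem~\ref{thm:box}.
The main step is to show that the outputs do not determine the divergence.

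\begin{lemma}\label{lem:residual}
  Let $\sigma$ be smooth and not a polynomial.
  The limiting Gaussian process $(f,g)$ on the sphere can be constructed together with a $\sigma$-field $\cF$ that has the following properties.
  Every $f(x)$ is $\cF$-measurable.
  On any finite set of pairwise non-parallel inputs, $K$ is positive definite, and the conditional distribution of $g$ given $\cF$ is a non-degenerate Gaussian.
\end{lemma}
\begin{proof}
  In \eqref{eq:recursion}, the expectation $\E[\sigma(Z)\sigma(Z')]$ is a power series in the correlation of $Z$ and $Z'$.
  Its coefficients are the squared Hermite coefficients of $\sigma$ at the relevant variance \cite{daniely}, and infinitely many of them are non-zero.
  Composing these series gives
  \begin{align}
    k_s^{d+1}(x,x')=\sum_{q>j\ge0}c_{qj}\,s^q\,(x\cdot x')^j \,,\qquad c_{qj}\ge0 \,,
  \end{align}
  with positive coefficients at arbitrarily large $j$.
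  Fix a parity for which infinitely many such $j$ occur.

  Let $Y_{ki}$ be an orthonormal basis of spherical harmonics, where $k$ is the degree.
  The kernel $(x\cdot x')^j$ is a combination of the kernels $\sum_iY_{ki}(x)Y_{ki}(x')$, with positive coefficients when $j-k$ is non-negative and even, and zero coefficients otherwise.
  Therefore
  \begin{align}
    k_s^{d+1}(x,x')=\sum_{q,k,i}b_{qk}\,s^q\,Y_{ki}(x)Y_{ki}(x') \,,\qquad b_{qk}\ge0 \,.
  \end{align}
  For each $k$ of the chosen parity, $b_{qk}>0$ for infinitely many $q$.
  With independent standard Gaussians $\omega_{qki}$, set
  \begin{align}
    f(x)=\sum_{q,k,i}\sqrt{b_{qk}}\;\omega_{qki}\,Y_{ki}(x) \,,\qquad
    g(x)=\sum_{q,k,i}q\sqrt{b_{qk}}\;\omega_{qki}\,Y_{ki}(x) \,.
  \end{align}
  These series converge in $L^2$ and have the covariances $K,\Theta,\Lambda$ of Theorem~\ref{thm:kernels}.

  Let $\cF$ be generated by the variables $\sum_q\sqrt{b_{qk}}\,\omega_{qki}$.
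  The conditional covariance of $g$ is $\sum_{k,i}v_kY_{ki}(x)Y_{ki}(x')$, where
  \begin{align}
    v_k=\sum_qq^2b_{qk}-\frac{\big(\sum_qq\,b_{qk}\big)^2}{\sum_qb_{qk}} \,,
  \end{align}
  and $v_k=0$ if all the $b_{qk}$ vanish.
  By the equality case of Cauchy--Schwarz, $v_k>0$ for every $k$ of the chosen parity.

  Suppose that $\sum_au_ag(x_a)$ has zero conditional variance.
  Then $\sum_au_aP(x_a)=0$ for every polynomial $P$ of this parity.
  Taking $P(x)=(x\cdot x_b)^j$ and letting $j\to\infty$ gives $u_b=0$ for each $b$.
  The same argument with $\sum_qb_{qk}$ in place of $v_k$ shows that $K$ is positive definite.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:box}, case (2)).]
  Add the remaining points of $\cX$ to the list of examples, with zero weight in both schedules.
  This leaves $\rho$ and $\rho'$ unchanged.
  By Lemma~\ref{lem:residual}, the covariance $\Sigma$ is non-singular.
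  Since $\Sigma_n\to\Sigma$ in probability, the distribution of $S$ under $\cP_0$ converges to $\nu$ in total variation.
  By Theorem~\ref{thm:density}, its distribution under $\cP$ converges to $\rho\nu$ in total variation on compact sets.
  As $\rho\nu$ is a probability measure, the convergence holds on the whole space.
  The same is true for $\cP'$.
  Passing to marginals and applying Jensen's inequality,
  \begin{align}
    \lim_n\delta_n^{\cX}(\epsilon)=\E\Big(\E\big[\rho-e^\epsilon\rho'\,\big|\,(f(x))_{x\in\cX}\big]\Big)_+
    \le\E\Big(\E\big[\rho-e^\epsilon\rho'\,\big|\,\cF\big]\Big)_+=:\delta_{\rm out}(\epsilon) \,.
  \end{align}

  The product over $t$ in \eqref{eq:rho} is the Jacobian determinant of the backward map $f\mapsto f-\Theta\alpha(f)$.
  Thus $\alpha$ determines $\rho$, and the assumption $\rho\ne\rho'$ implies that $\alpha\ne\alpha'$ on a non-empty open set.
  This set has positive probability, since $K$ is positive definite.
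  On it, $\log(\rho/\rho')$ is a non-constant affine function of $g$, so its conditional distribution given $\cF$ is a non-degenerate Gaussian.
  Then $\rho-e^\epsilon\rho'$ takes both signs with positive conditional probability.
  Jensen's inequality is therefore strict, and $\delta_{\rm out}(\epsilon)<\E(\rho-e^\epsilon\rho')_+=\delta_\infty(\epsilon)$.
\end{proof}

\section{ReLU networks}\label{app:relu}

We use two published facts about ReLU networks at initialization.
The outputs at finitely many inputs converge in distribution to a centered Gaussian vector with covariance $K$ \cite{cho,matthews}.
The products $\nabla f(x)\cdot\nabla f(x')$ converge in probability to $\Theta(x,x')$ \cite[Theorem~3.1]{arora}.
In our normalization, for unit inputs at an angle $\phi_1=\phi$, the kernels are
\begin{align}
  K=2^{-d}\cos\phi_{d+1} \,,\qquad
  \Theta=2^{-d}\sum_{l=1}^{d+1}\cos\phi_l\prod_{k=l}^{d}\Big(1-\frac{\phi_k}{\pi}\Big) \,,
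\end{align}
where $\cos\phi_{l+1}=\big(\sin\phi_l+(\pi-\phi_l)\cos\phi_l\big)/\pi$.
Both are smooth for $0<\phi<\pi$.
Near zero we have $\cos\phi_{l+1}=\cos\phi_l+\cO(\phi_l^3)$, and so
\begin{align}
  K(\phi)=2^{-d}\big(1-\tfrac12\phi^2\big)+\cO(\phi^3) \,,\qquad
  \Theta(\phi)=\Theta(0)-c_d\,\phi+\cO(\phi^2) \,,\qquad c_d=\frac{d(d+1)}{2^{d+1}\pi} \,. \label{eq:cusp}
\end{align}
Gradients are computed from \eqref{eq:blocks}, with $\sigma'(0)=0$.

\begin{proof}[Proof (Theorem~\ref{thm:relu}).]
  We first check that training follows the kernel dynamics, by counting sign changes as in \cite{allenzhu}.
  Fix an input, and consider the ball of radius $\tau(\sqrt{\Theta(0)}+1)$ about $\theta_0$.
  The bounds in the first paragraph of the proof of Lemma~\ref{lem:hessian} use only that $\sigma$ is Lipschitz, so they hold here with probability tending to one.
  They imply that $z^l$ and $h^l$ move by at most $C$ in Euclidean norm on the ball.

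  A coordinate of $z^l$ can change sign only if it starts within $n^{-1/3}$ of zero or moves by at least $n^{-1/3}$.
  The initial coordinates are conditionally independent Gaussians whose variance converges to a positive number.
  With probability tending to one, at most $Cn^{2/3}$ signs therefore differ from their initial values at any point of the ball.
  Since $\|\beta^l(\theta_0)\|_\infty\le\log n$, the change in $D^l\beta^l$ exceeds the change in $\beta^l$ by at most $Cn^{1/3}\log n$ in norm.
  Descending through the layers, both changes are $\cO(n^{1/3}\log n)$.
  By \eqref{eq:blocks}, $\nabla f$ varies by $\cO(n^{-1/6}\log n)$ on the ball.

  The function $f$ is Lipschitz on the ball, and \eqref{eq:blocks} is its true gradient almost everywhere.
  It is therefore within $o(1)$ of its linearization at $\theta_0$.
  Each step has length at most $\eta(\sqrt{\Theta(0)}+1)$, so the iterates stay in the ball.
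  Induction on $t$ now shows that the trained outputs at any finite set of inputs converge jointly in distribution to
  \begin{align}
    f^{(T)}(x)=f^{(0)}(x)+\sum_a\Theta(x,x_a)\,\alpha_a \,,\qquad \alpha=\sum_{t<T}p_t(f^{(t)}) \,, \label{eq:relulimit}
  \end{align}
  where $f^{(0)}$ is the Gaussian process with covariance $K$.
  The derivative of the logistic loss has a fixed non-zero sign.
  Hence $\alpha_1\ne0$ surely under the first schedule, while $\alpha_1=0$ under the second.

  Choose a unit vector $e\perp x_1$, set $x_\pm=x_1\cos\phi\pm e\sin\phi$, and consider the statistic
  \begin{align}
    X_\phi=\frac{2f(x_1)-f(x_+)-f(x_-)}{2c_d\,\phi} \,.
  \end{align}
  We evaluate its numerator on \eqref{eq:relulimit} for small $\phi$, using \eqref{eq:cusp}.
  The initial function contributes a centered Gaussian of variance $6K(0)-8K(\phi)+2K(2\phi)=\cO(\phi^3)$.
  The examples $a\ne1$ contribute $\cO(\phi^2)$, because $\Theta(\cdot,x_a)$ is smooth near $x_1$ and $\|\alpha\|_1\le\tau$.
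  The first example contributes $2c_d\,\phi\,\alpha_1+\cO(\phi^2)$.
  In the limit we thus have $\E(X_\phi-\alpha_1)^2=\cO(\phi)$ under either schedule.

  Declare that $x_1$ was used when $|X_\phi|>\phi^{1/4}$.
  The distribution of $\alpha_1$ does not depend on $\phi$.
  By Chebyshev's inequality and the portmanteau theorem, the $\limsup$ over $n$ of each error probability tends to zero as $\phi\to0$.
  Letting $\phi=\phi_n$ tend to zero slowly enough gives the required tests.
\end{proof}

\end{document}
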